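\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Strategic Communication via a Cascade Network:\\
A Counterexample and Short Proofs of What Remains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder describes an i.i.d.\ source to a decoder through a relay.
Each agent has its own cost function, and the encoder and the relay
commit to their strategies in that order. The main theorem of Bou
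Rouphael and Le Treust asserts that, when both links have rate
$\log|\cU|$ for a source alphabet $\cU$, the encoder's optimal long-run
cost converges to its one-letter value. We show that this is false as
stated: in a binary example the one-letter value is $1/3$, while a code
of length two achieves $2/9$. We then prove corrected statements, for
finite alphabets and the same rates, without random coding. For
arbitrary costs, the limit exists, equals the infimum over block
lengths, and is at most the one-letter value. Equality holds if the
relay's cost is a convex combination of the other two costs. It also
holds for arbitrary costs if the game is modified so that the encoder
is memoryless, or so that the decoder reads one letter per action.
\end{abstract}

\section{Introduction}

We consider three agents on a line. An encoder observes $n$ source
symbols and sends a message to a relay, which sends a message to a
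decoder, which takes $n$ actions. The question is whether long blocks
allow the encoder to obtain more from a self-interested relay than a
single symbol does.

Communication with commitment is the Bayesian persuasion game of
Kamenica and Gentzkow \cite{KG}. Le Treust and Tomala studied its block
version under a capacity constraint in \cite{LT}. The one-shot game
with strategic intermediaries is treated by Arieli, Babichenko and
Sandomirskiy in \cite{ABS} and by Mahzoon in \cite{Mah}. A related
model, in which the receiver garbles its own signal, is due to
Lipnowski, Mathevet and Wei \cite{LMW}.

In \cite{BL}, Bou Rouphael and Le Treust introduced the block game with
a relay. Let $\Gamma_e^n$ be the encoder's optimal cost at block length
$n$, and $\Gamma_e$ its one-letter counterpart. Their Theorem~2 states
that, for arbitrary costs and rates $R_1=R_2=\log|\cU|$,
\begin{equation}\label{claim}
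\lim_{n\to\infty}\Gamma_e^n=\inf_{n\ge1}\Gamma_e^n=\Gamma_e .
\end{equation}
We regard it as the main theorem of \cite{BL}, since it is the only one
for which a detailed proof is offered.

No proof of \eqref{claim} at full strength is possible, because
\emph{its second equality is false}. Theorem~\ref{thm:counter} gives a
binary counterexample, whose proof uses only the definitions. The
encoder uses one bit to inform the decoder about two symbols, so that
the relay cannot distort one decision without disturbing the other. We
are not aware of an earlier counterexample. The general idea that
linking independent problems relaxes incentive constraints is known
from Jackson and Sonnenschein \cite{JS}, in a different model.

The first equality in \eqref{claim} and the achievability half of the
second are true (Theorem~\ref{thm:main}). We derive both from one fact:
the relay's problem, including its tie-breaking, is additive over
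independent signals. This replaces the random codebooks of \cite{BL}.
A few more lines recover all of \eqref{claim} for memoryless encoders
(Theorem~\ref{thm:enc}), for letterwise decoders
(Theorem~\ref{thm:dec}), and, in the original game, when the relay's
cost is a convex combination of the other two
(Theorem~\ref{thm:coop}). We do not determine the limit for arbitrary
costs in the original game. Section~\ref{sec:others} shows that the
other five theorems of \cite{BL} also need correction.

\subsection{Notations}

Alphabets are finite, logarithms are in base two, and $\Delta(\cX)$ is
the set of distributions on $\cX$. The posterior $\cP_{X|Y}$ is viewed
as a random element of $\Delta(\cX)$. A \emph{signal} is a
finite-valued random variable $X$ jointly distributed with the source
block $U^n$. A \emph{garbling} of $X$ is a signal $Y$ such that
$U^n-X-Y$ is a Markov chain. We write $\preceq$ for the lexicographic
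order. It is a total order, preserved by sums and by multiplication by
positive numbers.

\section{System Model}

We recall the game of \cite{BL}. The source $U^n$ is i.i.d.\ with law
$\cP_U$ on an alphabet $\cU$ of size $k\ge2$. The action set is $\cV$.

\begin{definition}
Given rates $R_1,R_2\ge0$, let
$\cM_j=\{1,\dots,2^{\lfloor nR_j\rfloor}\}$. Strategies of the
encoder, the relay and the decoder are channels
\begin{gather*}
\sigma:\cU^n\to\Delta(\cM_1),\qquad \mu:\cM_1\to\Delta(\cM_2),\\
\tau:\cM_2\to\Delta(\cV^n).
\end{gather*}
They generate a Markov chain $U^n-M_1-M_2-V^n$.
\end{definition}

\begin{definition}
The three agents, in the same order, have costs
$c_1,c_2,c_3:\cU\times\cV\to\R$ and long-run costs
\[
c_i^n(\sigma,\mu,\tau)=\frac1n\sum_{t=1}^n\E\,c_i(U_t,V_t).
\]
\end{definition}

\begin{definition}
The best-response sets and the encoder's optimal cost are
\begin{align}
\mathbb{A}_3(\sigma,\mu)&=\argmin_\tau c_3^n(\sigma,\mu,\tau),
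\nonumber\\
\mathbb{A}_2(\sigma)&=
\argmin_{(\mu,\tau):\,\tau\in\mathbb{A}_3(\sigma,\mu)}
c_2^n(\sigma,\mu,\tau),\nonumber\\
\Gamma_e^n&=\inf_\sigma\max_{(\mu,\tau)\in\mathbb{A}_2(\sigma)}
c_1^n(\sigma,\mu,\tau).\label{value}
\end{align}
The \emph{one-letter value} $\Gamma_e$ is \eqref{value} for $n=1$ with
both message sets of size $k$. The two messages are then called $W_1$
and $W_2$.
\end{definition}

\begin{remark}\label{rem:lex}
For fixed $\sigma$, the pairs $(\mu,\tau)$ with
$\tau\in\mathbb{A}_3(\sigma,\mu)$ form a nonempty compact set. The
maximum in \eqref{value} is therefore attained, precisely at the pairs
that minimize $(c_2^n,-c_1^n)$ lexicographically on this set.
\end{remark}

\section{Bayesian Persuasion at Full Rate}

In Sections III to V we take $R_1=R_2=\log k$. Both message sets then
have size $N_n=2^{\lfloor n\log k\rfloor}$, and
\begin{equation}\label{sizes}
N_{n+m}\ge N_nN_m,\qquad N_n>k^n/2\ge k^{n-1}.
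\end{equation}

For a belief $p\in\Delta(\cU)$, put $c_i(p,v)=\sum_up(u)c_i(u,v)$.
Choose an action $v^*(p)$ that lexicographically minimizes
\[
\big(c_3(p,v),\;c_2(p,v),\;-c_1(p,v)\big),
\]
and let $\phi_i(p)=c_i(p,v^*(p))$. The encoder's value when it
addresses this decoder directly is
\[
\Gamma_0=\inf_Z\E\,\phi_1(\cP_{U|Z}),
\]
where $Z$ ranges over signals about one source symbol.

\begin{theorem}\label{thm:main}
If $R_1=R_2=\log|\cU|$, then for arbitrary costs
\[
\Gamma_0\le\lim_{n\to\infty}\Gamma_e^n
=\inf_{n\ge1}\Gamma_e^n\le\Gamma_e .
\]
\end{theorem}

\subsection{The Relay's Problem}

Let $F=(\phi_2,-\phi_1)$. For a signal $Y$ about $U^n$, set
\[
J(Y)=\sum_{t=1}^n\E\,F(\cP_{U_t|Y})\in\R^2 .
\]
The first lemma is the usual splitting and Carath\'eodory argument of
the persuasion literature \cite{KG,ABS}, applied to the order
$\preceq$.

\begin{lemma}\label{lem:car}
Let $f:\Delta(\cX)\to\R^2$ be any function. For every channel from $X$
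to a finite-valued $Y$, there is a channel from $X$ to some $Y'$ with
at most $|\cX|$ values such that
$\E f(\cP_{X|Y'})\preceq\E f(\cP_{X|Y})$.
\end{lemma}

\begin{proof}
Let the values $y$ have probabilities $\lambda_y>0$ and posteriors
$r_y$. Any weights $\lambda'_y\ge0$ with $\sum_y\lambda'_yr_y=\cP_X$
are realized, with the same posteriors, by the channel
$\lambda'_yr_y(x)/\cP_X(x)$ on the support of $X$. If there are more
than $|\cX|$ values, then $\sum_yd_yr_y=0$ for some $d\ne0$. Choose
the sign of $d$ so that $\sum_yd_yf(r_y)\preceq0$. Since
$\sum_yd_y=0$, some $d_y$ is negative. Move $\lambda$ in the direction
$d$ until a weight vanishes, and repeat.
\end{proof}

\begin{lemma}\label{lem:relay}
Over all garblings $Y$ of a signal $X$, the vector $J(Y)$ has a
lexicographic minimum $J^*(X)$, attained with at most $|\cX|$ values.
Let $C(X)$ be minus its second coordinate. If $\sigma$ sends $X$ and
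the relay has at least $|\cX|$ messages, then the maximum in
\eqref{value} equals $C(X)/n$.
\end{lemma}

\begin{proof}
Give the relay any finite set of at least $|\cX|$ messages. We have
$nc_i^n=\sum_t\E\,c_i(\cP_{U_t|M_2},V_t)$. Thus
$\tau\in\mathbb{A}_3(\sigma,\mu)$ if and only if each $V_t$ almost
surely minimizes $c_3(\cP_{U_t|M_2},\cdot)$. Among these $\tau$, the
least value of $n(c_2^n,-c_1^n)$ is $J(M_2)$, attained by
$V_t=v^*(\cP_{U_t|M_2})$. By Remark~\ref{rem:lex}, the minimum of
$J(M_2)$ over $\mu$ exists, and its second coordinate is $-n$ times
the maximum in \eqref{value}.

For any garbling $Y$, each $\cP_{U_t|Y}$ is a fixed function of
$\cP_{X|Y}$. By Lemma~\ref{lem:car}, the minimum over $\mu$ is
therefore the minimum over all garblings, and $|\cX|$ values suffice.
\end{proof}

Consequently,
\begin{equation}\label{reform}
n\Gamma_e^n=\inf_{|\cX|\le N_n}C(X),\qquad
\Gamma_e=\inf_{|\cX|\le k}C(X),
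\end{equation}
where $X$ is a signal about $n$ symbols in the first formula and about
one symbol in the second.

\begin{lemma}\label{lem:add}
Let $X$ and $X'$ be signals about source blocks $S$ and $S'$, with
$(S,X)$ independent of $(S',X')$. Then
\[
J^*(X,X')=J^*(X)+J^*(X'),
\]
and in particular $C(X,X')=C(X)+C(X')$.
\end{lemma}

\begin{proof}
Let $Y$ be a garbling of $(X,X')$ through a channel $\mu$. By
independence,
\[
\cP(s,x,y)=\cP(s,x)\sum_{x'}\cP(x')\mu(y|x,x').
\]
So, as a signal about $S$, the variable $Y$ is a garbling of $X$.
Likewise, as a signal about $S'$, it is a garbling of $X'$. Splitting
the sum that defines $J(Y)$ gives $J(Y)\succeq J^*(X)+J^*(X')$.
Independent optimal garblings of $X$ and $X'$ give equality.
\end{proof}

\subsection{Achievability of Theorem \ref{thm:main}}

By \eqref{sizes}, \eqref{reform} and Lemma~\ref{lem:add}, the sequence
$a_n=n\Gamma_e^n$ satisfies $a_{n+m}\le a_n+a_m$. Fekete's lemma
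states that every such sequence has $\lim a_n/n=\inf a_n/n$.

Now fix a one-letter signal $X$ with at most $k$ values. Apply its
channel independently to $U_1,\dots,U_{n-1}$, and send nothing about
$U_n$. The message fits by \eqref{sizes}. By Lemma~\ref{lem:add}, its
total cost is $(n-1)C(X)+\phi_1(\cP_U)$. Taking the infimum over $X$
gives
\begin{equation}\label{upper}
\Gamma_e^n\le\Gamma_e+\frac{\phi_1(\cP_U)-\Gamma_e}{n}.
\end{equation}

\subsection{Converse Bound}

If $Y$ attains $J^*(X)$, then $C(X)=\sum_t\E\,\phi_1(\cP_{U_t|Y})$,
and each term is at least $\Gamma_0$. Hence $\Gamma_e^n\ge\Gamma_0$
for every $n$. This completes the proof of Theorem~\ref{thm:main}.
\qed

\section{Locally Restricted Strategies}

We give two modifications of the game in which \eqref{claim} holds for
all costs. In both, the one-letter value $\Gamma_e$ is unchanged.

\subsection{Memoryless Encoder}

Call an encoder \emph{memoryless} if it sends $(X_1,\dots,X_n)$, where
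the pairs $(U_t,X_t)$ are independent, $|\cX_t|\le k$, and
$\prod_t|\cX_t|\le N_n$. The relay and the decoder remain free to use
block strategies.

\begin{theorem}\label{thm:enc}
If $R_1=R_2=\log|\cU|$ and the infimum in \eqref{value} is restricted
to memoryless encoders, then \eqref{claim} holds for arbitrary costs.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:add} and \eqref{reform}, such an encoder has total
cost $\sum_tC(X_t)\ge n\Gamma_e$. The code used for \eqref{upper} is
memoryless.
\end{proof}

\subsection{Letterwise Decoder}

In the \emph{letterwise game}, the encoder uses any block strategy
with $N_n$ messages, and the relay sends a word $Y^n\in\cU^n$. The
decoder is limited to strategies $\prod_t\tau_t(v_t|y_t)$, and
$\mathbb{A}_3$ consists of its best responses within this class.

\begin{theorem}\label{thm:dec}
In the letterwise game, \eqref{claim} holds for arbitrary costs.
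\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:relay}, the response selected in \eqref{value}
minimizes $\sum_t\E F(\cP_{U_t|Y_t})$. The $t$-th term depends only on
the channel from $M_1$ to $Y_t$. These channels can be chosen
separately, so each term is minimized.

View $Y_t$ as a signal about $U_t$. Every $k$-valued garbling of $Y_t$
was available to the relay, so $J^*(Y_t)=J(Y_t)$ by
Lemma~\ref{lem:relay}. The encoder's cost at position $t$ is therefore
$C(Y_t)\ge\Gamma_e$.

For the upper bound, use the code $(X_1,\dots,X_n)$ from
\eqref{upper}, in which $X_n$ is constant. By the proof of
Lemma~\ref{lem:add}, the possible signals $Y_t$ about $U_t$ are the
$k$-valued garblings of $X_t$. The $t$-th term is thus $J^*(X_t)$, and
\eqref{upper} still holds.
\end{proof}

\section{Locally Cooperating Agents}

We return to the original game. The next statement includes a relay
that shares the encoder's cost ($\alpha=1$) and one that shares the
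decoder's cost ($\alpha=0$).

\begin{theorem}\label{thm:coop}
If $R_1=R_2=\log|\cU|$ and $c_2=\alpha c_1+(1-\alpha)c_3$ for some
$\alpha\in[0,1]$, then \eqref{claim} holds and $\Gamma_e=\Gamma_0$.
\end{theorem}

\begin{proof}
Let $X$ be a one-letter signal and let $Y$ attain $J^*(X)$. Put
$V=v^*(\cP_{U|X})$, $V'=v^*(\cP_{U|Y})$ and
\begin{align*}
\delta_i&=\E\,\phi_i(\cP_{U|Y})-\E\,\phi_i(\cP_{U|X})\\
&=\E\big[c_i(\cP_{U|X},V')-c_i(\cP_{U|X},V)\big].
\end{align*}
The second line uses $U-X-Y$ and shows that $\delta_3\ge0$. Also
$\delta_2\le0$, because $J(Y)\preceq J(X)$.

If $\alpha>0$, then
$\alpha\delta_1=\delta_2-(1-\alpha)\delta_3\le0$. If $\alpha=0$, then
$\delta_2=\delta_3=0$, so $V'$ almost surely minimizes
$c_3(\cP_{U|X},\cdot)=c_2(\cP_{U|X},\cdot)$. Among these minimizers
$V$ maximizes $c_1(\cP_{U|X},\cdot)$, and again $\delta_1\le0$.

Thus $C(X)\le\E\,\phi_1(\cP_{U|X})$. By Lemma~\ref{lem:car}, applied
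to channels from $U$ with $f=(\phi_1,0)$, signals with $k$ values
suffice in the definition of $\Gamma_0$. Hence $\Gamma_e\le\Gamma_0$,
and Theorem~\ref{thm:main} gives the result.
\end{proof}

\section{Binary Counterexample}

We use the prosecutor and judge of \cite{KG} as the relay and the
decoder, and add an encoder who sides with the judge. Let
$\cU=\cV=\{0,1\}$, $\cP_U(1)=1/3$, and
\begin{equation}\label{costs}
c_1(u,v)=c_3(u,v)=\mathbf{1}\{u\ne v\},\quad c_2(u,v)=1-v.
\end{equation}
The relay wants action $1$. The decoder accepts this action only when
its posterior probability of $U_t=1$ is at least $1/2$.

\begin{theorem}\label{thm:counter}
For this source, the costs \eqref{costs} and $R_1=R_2=1$,
\[
\inf_{n\ge1}\Gamma_e^n\le\Gamma_e^2\le\frac29<\frac13=\Gamma_e .
\]
In particular, \cite[Theorem~2]{BL} is false.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:counter}}

\emph{One letter.} Fix any signal $W_1$ and any pair in
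$\mathbb{A}_2$. We have
\[
\Prob(U\ne V)=\tfrac13-s,\qquad s=\E[V(2U-1)].
\]
The decoder could always play $0$, so $s\ge0$. Suppose that $s>0$.
Then $\Prob(V=1)<1$, since $\E[2U-1]=-1/3$. Let the relay simulate $V$
and send the bit $V'$ obtained by overwriting $V$ with $1$,
independently, with probability $\varepsilon$. For small
$\varepsilon>0$,
\begin{align*}
\E[V'(2U-1)]&=(1-\varepsilon)s-\varepsilon/3>0,\\
\E[(1-V')(2U-1)]&=-\tfrac13-\E[V'(2U-1)]<0.
\end{align*}
The decoder's best response is then to play $V'$. But $\E V'>\E V$,
which contradicts the relay's optimality. Hence $s=0$ and
$\Gamma_e=1/3$.

\emph{Two letters.} The encoder sends one bit $M$. It sends $1$ if
$U_1=1$, sends $0$ if $U_1U_2=00$, and tosses a fair coin if
$U_1U_2=01$. The joint law is
\[
\begin{array}{c|cccc}
U_1U_2&00&01&10&11\\\hline
M=0&4/9&1/9&0&0\\
M=1&0&1/9&2/9&1/9
\end{array}
\]
Take any relay strategy and put $\Lambda=\Prob(M=1|M_2)$. From the
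table and the chain $U^2-M-M_2$,
\[
\Prob(U_1=1|M_2)=\frac{3\Lambda}{4},\quad
\Prob(U_2=1|M_2)=\frac15+\frac{3\Lambda}{10}.
\]
A best-responding decoder can thus play $V_1=1$ only if
$\Lambda\ge2/3$, and $V_2=1$ only if $\Lambda=1$. Therefore, almost
surely,
\begin{equation}\label{key}
V_1+V_2\le2\Lambda,
\end{equation}
with equality only if $V_1=V_2=\Lambda\in\{0,1\}$.

It follows that $\E[V_1+V_2]\le2\,\Prob(M=1)$. The relay attains this
bound by forwarding $M$, to which $V_1=V_2=M$ is a best response. So
every pair in $\mathbb{A}_2(\sigma)$ gives equality in \eqref{key}
almost surely. Then $\Lambda\in\{0,1\}$, which forces $\Lambda=M$, and
$V_1=V_2=M$. The encoder's cost is
\[
\frac{\Prob(U_1\ne M)+\Prob(U_2\ne M)}{2}
=\frac12\Big(\frac19+\frac39\Big)=\frac29 .
\]
This proves the theorem. \qed

\medskip
Inequality \eqref{key} is an instance of the affine domination
condition of \cite{ABS}, which builds on \cite{LMW}. Both costs were
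computed for every pair in $\mathbb{A}_2$, so the gap remains if the
maximum in \eqref{value} is replaced by a minimum. Larger alphabets
for $W_1$ and $W_2$ do not remove it either.

\begin{remark}
The converse in \cite{BL} fails at its Lemma~2. That lemma identifies
the best responses of the block relay with those of a one-letter relay
observing $W_1=(M_1,T)$, where $T$ is a uniform position and $U=U_T$.
The one-letter relay may garble differently at each position. The
block relay sends one message, which the decoder uses at every
position. For the code above, the first leaves the encoder with cost
$1/3$ and the second with cost $2/9$.
\end{remark}

\subsection{The Rate-Limited Statements}\label{sec:others}

Each of the other theorems of \cite{BL} equates $\inf_n\Gamma_e^n$
with a one-letter value under mutual information constraints. The
theorem numbers in the headings below are those of \cite{BL}.

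\emph{Theorems 3 and 4.} These add the constraint $I(W_1;W_2)\le R_2$
on the relay, or $I(U;W_1)\le R_1$ on the encoder, while the other
link has full rate. In our example the one-letter value stays $1/3$:
the signal $W_1$ was arbitrary, and the deviation satisfies
$I(W_1;V')\le I(W_1;W_2)$. The two-letter argument needs only one bit
on each link. So the two statements fail at $(R_1,R_2)=(1,\frac12)$
and $(\frac12,1)$, respectively.

\emph{Theorems 5 and 6.} These impose both constraints, at arbitrary
rates, when $c_1=c_2$ or $c_2=c_3$. Theorem~\ref{thm:coop} above
proves their full-rate case. They fail at $R_1=R_2=1/3$. Let $U$ be
uniform on $\cU=\cV=\{-1,1\}$, and let all three costs be
$\mathbf{1}\{u\ne v\}$. With a common cost, \eqref{value} is a minimum
over all triples $(\sigma,\mu,\tau)$. Sending the majority of three
symbols gives $\Gamma_e^3\le1/4$.

On the other hand, for a variable $S$ with values $\pm1$, Pinsker's
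inequality gives
$\operatorname{Var}(\E[S|W_1])\le(2\ln2)\,I(S;W_1)$. In the one-letter
problem $U-W_1-V$, and both $I(U;W_1)$ and $I(V;W_1)$ are at most
$1/3$. By Cauchy--Schwarz,
\[
\E[UV]=\operatorname{Cov}\big(\E[U|W_1],\E[V|W_1]\big)
\le\tfrac23\ln2 .
\]
So the one-letter cost is at least $\frac12-\frac13\ln2>\frac14$.

\emph{Theorem 1.} Here $c_1=c_2=c_3$, so $\Gamma_e^n$ is the least
distortion of a source code of rate $\min(R_1,R_2)$. With an
unrestricted auxiliary alphabet, the statement is Shannon's lossy
source coding theorem \cite[Ch.~3]{EK}, for which we claim no new
proof. However, the size $|\cU|$ prescribed in \cite{BL} is too small.
Let $U$ be a uniform bit, $\cV=\{0,1,\mathsf e\}$ and $R_1=R_2=1/2$.
Charge $0$ for the correct bit, $1$ for $\mathsf e$, and $5$ for the
wrong bit. Sending $U_1$ and playing $(U_1,\mathsf e)$ gives
$\Gamma_e^2\le1/2$.

With a binary auxiliary $W$ and $I(U;W)\le1/2$, the one-letter minimum
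is attained, by compactness, and we may take $V$ to be a function of
$W$. If $V$ omits an action $u\in\{0,1\}$, the event $U=u$ already
costs at least $1/2$. A total of exactly $1/2$ would make $V$
determine $U$, which the rate forbids. Otherwise $V$ takes values in
$\{0,1\}$, and Fano's inequality gives $\Prob(U\ne V)>1/10$, since the
binary entropy of $1/10$ is below $1/2$. In both cases the cost
exceeds $1/2$.

\end{document}
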